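# Inference of Regional Treatment Effects Using Restricted Mean Survival Time When the Form of the Sampling Score Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-regional clinical trial (MRCT), regional treatment effects can be compared after weighting every region to one target population, which is often known only through covariate moments. Hua, Hong and Wang (2024) established root-$n$ asymptotic normality of calibration-weighted estimators of the region-specific difference in restricted mean survival time (RMST). They assumed log-linear sampling scores and left the relaxation of this assumption open. We reach the same conclusion from the same data with no parametric form for the dependence of sampling on continuous covariates. It suffices that three regions select patients through single indices with unknown smooth links and unknown, linearly independent directions. In the other regions the dependence may be any smooth function. For links such as the logistic or probit, two single-index regions suffice under one further condition, which cannot be dropped. One never suffices to identify the target. We use neither an outcome model nor individual data from the target, and we provide a consistent covariance estimator and a regional consistency test.

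## 1 Introduction

### 1.1 Calibration in Multi-Regional Clinical Trials

The regions of an MRCT recruit different mixtures of patients. Their average treatment effects may therefore differ even when comparable patients respond identically everywhere. Hua, Hong and Wang (2024) remove this source of disagreement by calibration weighting (CW): entropy balancing (Hainmueller, 2012) matches the moments of a covariate vector $g(X)$ in each region to given target values. Their Theorem 1 states that the weighted Kaplan–Meier estimator of the RMST difference is consistent and asymptotically normal. Their Theorems 2 to 4 treat three related estimators.

Their proof for the CW Kaplan–Meier estimator assumes that the probability of enrollment, or sampling score, is proportional to $\exp\{\eta_r^Tg(X)\}$ in Region $r$. Their Web Appendix B lists a weaker assumption as a topic for future work. Their alternative, inverse probability weighting, requires a correctly specified sampling score, which they note cannot be fitted directly from enrolled patients.

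### 1.2 Existing Results for a Target Known Through Moments

When an individual-level target sample is available, survival effects can be generalized using flexible estimates of the sampling score (Lee, Yang and Wang, 2022; Martin, Díaz and Santacatterina, 2026). When only moments are available, entropy balancing is consistent if either the log density ratio or the conditional effect is linear in the balanced functions (Zhao and Percival, 2017; Josey et al., 2021; Chen, Chen and Yu, 2023). Sheng, Sun and Huang (2026) allow a specified parametric density ratio that need not be log-linear. Another recent approach gives bounds on the effect (arXiv:2612.47287).

An MRCT supplies several differently biased samples of one population. Vardi (1985) and Gill, Vardi and Wellner (1988) recover a population from such samples when the selection functions are known. Gilbert, Lele and Vardi (1999) and Gilbert (2000) allow a finite-dimensional unknown parameter in these functions. Their idea of learning selection by comparing biased samples is the closest precedent for ours. We know of no earlier root-$n$ result for a target known only through moments in which the population, the selection links and the outcome distribution are all nonparametric.

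### 1.3 Motivating Example

Let the covariates $V$ be uniform on $[-1,1]^3$ in the target, and put $P_3(v)=(5v^3-3v)/2$. For $r=1,2,3$, suppose Region $r$ enrolls with probability proportional to $1+P_3(V_r)/2$. Suppose the conditional RMST difference is $P_3(V_1)$ in every region. All three target effects are then zero.

Each region already matches all target moments of order at most two, so calibration to these moments gives asymptotically uniform weights. The CW estimates converge to $(1/14,0,0)$, and a consistency test based on them rejects a true hypothesis with probability tending to one. Our estimator is root-$n$ consistent in this example and uses only the three target means.

### 1.4 Objectives

We show that differences in recruitment between regions can replace the log-linear assumption. Section 2 gives the model and an identification theorem, including cases where identification is impossible. Section 3 constructs the weights. Section 4 contains the main result, Theorem 3, and extends it to covariate-dependent censoring. It also gives a single procedure that covers both our model and the log-linear model. Section 5 discusses limitations. All proofs are in the Web Appendices.

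## 2 Basic Setup

### 2.1 Notations and MRCT Data Structure

We observe $n$ independent copies of $O=(R,X,Z,U,\delta)$ from enrolled patients. Here $R\in\{1,\dots,M\}$ is the region, with $\kappa_r=P(R=r)>0$, $X$ is the covariate vector and $Z\in\{0,1\}$ is the treatment. With potential event times $T(0),T(1)$ and censoring time $C$, we have $U=T(Z)\wedge C$ and $\delta=I\{T(Z)\le C\}$. We write $\mathbb P_n$ for the sample average.

Let $F_r$ be the law of $X$ given $R=r$. Let $F^*$ be its law in the target, with expectation $E^*$. When the target is the common patient population, $dF_r/dF^*$ is proportional to the sampling score.

We split the calibrated functions as $g(X)=(V,B)$. The vector $V\in\mathbb R^L$ is continuous. The vector $B$, which may be absent, holds other variables such as binary indicators. Put $\bar g=(1,V^T,B^T)^T$. The only numerical information about the target is
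$$\bar g^*=E^*\bar g.$$

### 2.2 Estimands and Assumptions

Fix $0<t^*<\infty$. Define $S_{rz}(t)=E^*[P\{T(z)>t\mid X,R=r\}]$ and
$$\mu_{rz}(t^*)=\int_0^{t^*}S_{rz}(t)\,dt,\qquad \Delta_r(t^*)=\mu_{r1}(t^*)-\mu_{r0}(t^*).$$
This is the estimand of Hua et al. It equals $E^*\Delta_r(t^*\mid X)$, where $\Delta_r(t^*\mid X)$ is the conditional RMST difference in Region $r$. As in their work, interpreting it for unenrolled patients requires exchangeability given $X$ and $R$.

**Assumption 1 (Randomization).** $\{T(0),T(1)\}\perp Z\mid(X,R)$, and $P(Z=1\mid X,R)$ is known and bounded away from 0 and 1.

**Assumption 2 (Censoring).** $C\perp\{X,T(0),T(1)\}\mid(R,Z)$, and $P(U\ge t^*\mid R=r,Z=z)>0$ for all $r,z$.

**Assumption 3 (Covariates).** Under $F^*$, $V$ is supported on a compact convex set $\Omega$ with nonempty interior, where its density is bounded above and away from zero. The vector $B$ is bounded and $E^*\mathrm{Var}^*(B\mid V)$ is nonsingular.

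**Assumption 4 (Sampling scores).** For every $r$,
$$\ell_r^0(X):=\log\Big\{\kappa_r\frac{dF_r}{dF^*}(X)\Big\}=f_r(V)+\gamma_r^TB,\qquad f_r\in C^\infty(\mathbb R^L).$$
For $r$ in a specified set $\mathcal I$ of *index regions*, $f_r(v)=\psi_r(\eta_r^Tv)$ with $|\eta_r|=1$, and $f_r$ is not constant on $\Omega$.

**Assumption 5 (Regional diversity).** One of the following holds.

(a) Three index regions, say 1, 2 and 3, have linearly independent directions $\eta_r$.

(b) Two index regions, say 1 and 2, have non-parallel directions. On $\Omega$, neither $f_1$ nor $f_2$ is affine, and at least one is not quadratic. Moreover, no $(c_0,c)$ solves
$$E^*\big[\exp\{f_1(V)+f_2(V)+c_0+c^TB\}\,\bar g\big]=\bar g^*.\tag{2.1}$$

The quantities $\Omega,f_r,\psi_r,\eta_r,\gamma_r$ are all unknown. Links may differ between regions and need not be monotone. Part (a) allows any mixture of log-linear and other links. Part (b) covers logistic and probit selection on $V$. If $B$ is absent, its last requirement says that weighting the target by the product of the two sampling scores changes the mean of $V$. This holds, for example, if the coordinates of $V$ are independent and both scores strictly increase in the first coordinate.

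Hua et al. state their theorems with censoring independent only given $(X,R,Z)$. The Kaplan–Meier estimator needs more, even without selection. To see this, let $X$ be Bernoulli$(1/2)$ and $T=4-2X$. Censor half of the patients with $X=1$ at time 1, and censor no one else. The estimate of $P(T>2)$ then tends to $2/3$ instead of $1/2$. We therefore impose Assumption 2 for that estimator and treat the weaker condition in Section 4.2.

### 2.3 Identification of the Target Population

Call a distribution *compatible* if, used in place of $F^*$, it satisfies Assumptions 3 and 4 with the same $F_1,\dots,F_M$, $\mathcal I$ and $\bar g^*$.

**Theorem 1.** *Suppose Assumptions 3 and 4 hold.*

1. *Under Assumption 5, $F^*$ is the only compatible distribution.*
2. *Another compatible distribution exists if all index directions are parallel, in particular if there is only one index region. One also exists if $\mathcal I=\{1,2\}$, the directions are not parallel, and (2.1) has a solution. In both cases there are outcome distributions for which $\Delta_r(t^*)$ is not identified.*

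The trial data determine the differences $\ell_r^0-\ell_s^0$, so only a function common to all regions remains unknown. The single-index structure forces this function to be linear in $\bar g$, apart from the alternative excluded by (2.1). The target moments then determine it.

## 3 Weighting Methods

### 3.1 Joint Estimation of the Sampling Scores

For a vector of functions $\ell=(\ell_1,\dots,\ell_M)$, put
$$A(\ell)=\log\sum_re^{\ell_r},\qquad \omega_r(\ell)=e^{\ell_r-A(\ell)}.$$
Then $P(R=r\mid X)=\omega_r(\ell^0)$ and $E\{e^{-A(\ell^0)}\bar g\}=\bar g^*$. We combine the likelihood of the region labels with this moment equation:
$$Q_n(\ell)=-\mathbb P_n\log\omega_R(\ell)+\tfrac12|m_n(\ell)|^2,\qquad m_n(\ell)=\mathbb P_n\{e^{-A(\ell)}\bar g\}-\bar g^*.$$

Choose integers $K=K_n$ such that $n^a\le K\le n^{1/(16L+96)}$ for some $a>0$ and all large $n$. Let $\mathcal P$ be the space of functions $f(v)+c^Tb$, where $f$ is a polynomial of degree at most $K$. Let $\mathcal L\subset\mathcal P^M$ consist of the vectors whose polynomial part has the form $\psi(\eta^Tv)$, $|\eta|=1$, in each index region. Define
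$$J_n(f+c^Tb)=|c|+\max_{|\alpha|\le3}\max_{i\le n}|\partial^\alpha f(V_i)|,\qquad J_n(\ell)=\max_rJ_n(\ell_r),$$
and take
$$\hat\ell\in\arg\min_{\ell\in\mathcal L}\{Q_n(\ell)+n^{-3/4}J_n(\ell)\}.\tag{3.1}$$
Write $\hat\psi_r,\hat\eta_r,\hat\gamma_r$ for the fitted components.

### 3.2 The Calibration Weights

In Region $r$ we apply entropy balancing with base weights $\exp(-\hat\ell_r)$. This gives
$$\hat p_{ri}=\frac{I(R_i=r)}n\exp\{-\hat\ell_r(X_i)+\hat\lambda_r^T\bar g(X_i)\},\tag{3.2}$$
where $\hat\lambda_r$ solves $\sum_i\hat p_{ri}\bar g(X_i)=\bar g^*$. The weights are positive within the region, balance the target moments exactly, and depend only on covariates and region labels. They exist with probability tending to one and may be defined arbitrarily otherwise.

To describe their behavior, write $\omega=\omega(\ell^0)$, $\Pi=\mathrm{diag}(\omega)-\omega\omega^T$ and $W_r=I(R=r)e^{-\ell_r^0(X)}$. Thus $E\{W_rk(X)\}=E^*k(X)$. For $\mathbb R^M$-valued functions $h,k$ of $X$, set
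$$Dh=E\{e^{-A(\ell^0)}(\omega^Th)\bar g\},\qquad \langle h,k\rangle=E(h^T\Pi k)+(Dh)^TDk,$$
$$s_h=h_R-\omega^Th+\{e^{-A(\ell^0)}\bar g-\bar g^*\}^TDh.$$
Let $\mathcal T$ be the space of vectors with components
$$h_r=\begin{cases}\phi_r(\eta_r^Tv)+\psi_r'(\eta_r^Tv)\,\theta_r^Tv+c_r^Tb,\quad\theta_r\perp\eta_r,&r\in\mathcal I,\\ \phi_r(v)+c_r^Tb,&r\notin\mathcal I,\end{cases}\tag{3.3}$$
where the terms $\phi_r$ are square integrable on $\Omega$. Lemma 2 below shows that $(\mathcal T,\langle\cdot,\cdot\rangle)$ is a Hilbert space whose norm is equivalent to the $L^2$ norm.

For a bounded variable $\xi=\xi(O)$, let
$$\beta=(E^*\bar g\bar g^T)^{-1}E(W_r\bar g\xi),\qquad \xi^\perp=\xi-\beta^T\bar g.$$
By the Riesz representation theorem there is a unique $h\in\mathcal T$ with
$$\langle h,k\rangle=E(W_r\xi^\perp k_r)\quad\text{for all }k\in\mathcal T.\tag{3.4}$$
Define $\varphi_r[\xi]=W_r\xi^\perp-s_h$. This variable has mean zero and finite variance. The term $s_h$ accounts for learning the sampling scores from all regions.

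Given estimates $\hat\xi_i$ of $\xi(O_i)$, define $\hat\varphi_r$ by the same formulas with the following substitutions. Replace $E$ by $\mathbb P_n$, $\ell^0$ by $\hat\ell$, $W_r$ by $n\hat p_{ri}$, and $E^*$ by the $\hat p_{ri}$-weighted average. Solve (3.4) in the finite-dimensional space $\hat{\mathcal T}$ obtained from (3.3) by using $\hat\psi_r,\hat\eta_r$ and polynomials $\phi_r$ of degree at most $K$.

**Theorem 2.** *Under Assumptions 3 to 5, for every region $r$ and every bounded measurable $\xi$,*
$$\sum_i\hat p_{ri}\xi(O_i)-E(W_r\xi)=\mathbb P_n\varphi_r[\xi]+o_p(n^{-1/2}).$$
*If $n^{-1}\sum_{i:R_i=r}\{\hat\xi_i-\xi(O_i)\}^2\to_p0$, then $\mathbb P_n(\hat\varphi_r-\varphi_r[\xi])^2\to_p0$.*

No smoothness of $E(\xi\mid X,R)$ is required.

## 4 Weighted Estimators for the Region-Specific RMST Difference

### 4.1 Weighted Kaplan–Meier RMST Difference

Let $q_z=I(Z=z)/P(Z=z\mid X,R)$, $N(u)=I(U\le u,\delta=1)$ and $Y(u)=I(U\ge u)$. Put
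$$\hat N_{rz}=\sum_i\hat p_{ri}q_{zi}N_i,\qquad \hat Y_{rz}=\sum_i\hat p_{ri}q_{zi}Y_i,\qquad d\hat\Lambda_{rz}=d\hat N_{rz}/\hat Y_{rz}.$$
The estimator is that of Hua et al. with the weights (3.2):
$$\hat S_{rz}(t)=\prod_{u\le t}\{1-d\hat\Lambda_{rz}(u)\},\qquad \hat\Delta_r^{KM}(t^*)=\int_0^{t^*}\{\hat S_{r1}(t)-\hat S_{r0}(t)\}\,dt.$$

Let $d\Lambda_{rz}(u)=-dS_{rz}(u)/S_{rz}(u-)$ and $G_{rz}(u)=P(C\ge u\mid R=r,Z=z)$. Define
$$\xi_{rz}=-q_z\int_{[0,t^*)}\frac{\int_u^{t^*}S_{rz}(t)\,dt}{S_{rz}(u)G_{rz}(u)}\{dN(u)-Y(u)\,d\Lambda_{rz}(u)\}.$$
Estimate $\xi_{rz}$ by substituting $\hat S_{rz}$, $\hat\Lambda_{rz}$ and $\hat G_{rz}(u)=\hat Y_{rz}(u)/\hat S_{rz}(u-)$. Symbols without the subscript $r$ denote vectors over the regions.

**Theorem 3.** *Suppose Assumptions 1 to 5 hold, and let $\varphi_r=\varphi_r[\xi_{r1}-\xi_{r0}]$. Then*
$$\sqrt n\{\hat\Delta^{KM}(t^*)-\Delta(t^*)\}=\sqrt n\,\mathbb P_n\varphi+o_p(1)\ \to_d\ N(0,\Sigma),\qquad \Sigma=E(\varphi\varphi^T),$$
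*and $\hat\Sigma=\mathbb P_n(\hat\varphi\hat\varphi^T)\to_p\Sigma$.*

The event times may have atoms and may depend on $X$ and $R$ in any measurable way.

### 4.2 Weighted Augmented RMST Difference

Now let censoring be independent of the event times only given $(X,R,Z)$, with $P(C\ge t^*\mid X,R,Z)$ bounded away from zero. Take a bounded variable $\xi_r(O)$ satisfying
$$E(\xi_r\mid X,R=r)=\Delta_r(t^*\mid X).$$
One choice is $q_1-q_0$ times the doubly robust censoring unbiased transformation of $T(Z)\wedge t^*$ (Rubin and van der Laan, 2007).

We use cross-fitting (Chernozhukov et al., 2018). Split the sample into two halves, estimate the function $\xi_r$ on each half, and evaluate it on the other to obtain $\hat\xi_{ri}$. Put $\hat\Delta_r^{AG}(t^*)=\sum_i\hat p_{ri}\hat\xi_{ri}$.

**Theorem 4.** *In this setting, suppose Assumptions 1 and 3 to 5 hold. Suppose each fitted function $\hat\xi_r$ satisfies*
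$$E\{(\hat\xi_r-\xi_r)^2\mid R=r\}=o_p(1),\qquad \int\big|E(\hat\xi_r-\xi_r\mid X=x,R=r)\big|\,dF_r(x)=o_p(n^{-1/2}),$$
*where its training half is held fixed in the expectations. Then the conclusions of Theorem 3 hold for $\hat\Delta^{AG}(t^*)$, with $\varphi_r=\varphi_r[\xi_r]$.*

For the doubly robust transformation, the second requirement is the usual condition on the product of the errors in the event and censoring distributions. It does not involve the error in the sampling scores.

### 4.3 Regional Consistency Test

The regional estimates share $\hat\ell$, so they are generally correlated. Let $\mathbf E$ be an $(M-1)\times M$ contrast matrix of full rank, and suppose $\Sigma$ is nonsingular. For either estimator, Slutsky's theorem gives
$$n(\mathbf E\hat\Delta)^T(\mathbf E\hat\Sigma\mathbf E^T)^{-1}\mathbf E\hat\Delta\ \to_d\ \chi^2_{M-1}$$
under $H_0:\Delta_1(t^*)=\dots=\Delta_M(t^*)$. The statistic diverges under every fixed alternative. Under $H_0$, the common effect can be estimated by $\mathbf 1^T\hat\Sigma^{-1}\hat\Delta/\mathbf 1^T\hat\Sigma^{-1}\mathbf 1$, with estimated variance $(n\mathbf 1^T\hat\Sigma^{-1}\mathbf 1)^{-1}$.

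### 4.4 Retaining the Log-Linear Model

The log-linear model does not require continuous covariates or regional diversity. A simple rule covers it together with our model. Compute the ordinary CW weights, and let $d_n$ be the largest supremum distance between the weighted distribution functions of $g(X)$ in two regions. Use the CW weights if $d_n\le n^{-1/4}$, and use (3.2) otherwise.

**Theorem 5.**

1. *Suppose every $\ell_r^0$ is linear in $\bar g$, $E^*\bar g\bar g^T$ is nonsingular, and $E(W_r^2e^{c|g|})<\infty$ for all $r$ and some $c>0$. Then the rule selects the CW weights with probability tending to one. Assumptions 3 to 5 are not needed.*
2. *Suppose Assumptions 3 to 5 hold and some $f_r$ is not affine on $\Omega$. Then the rule selects (3.2) with probability tending to one.*

The resulting estimator has the limit law of the CW estimator in the first case and that of Theorem 3 in the second. It therefore strictly enlarges the class of sampling scores for which root-$n$ inference is available.

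## 5 Discussion

Calibrating one region at a time makes no use of the fact that all regions are weighted to the same population. Using this fact allows the sampling scores to be learned without observing any unenrolled patient.

Several restrictions remain. The variables in $B$ still enter log-linearly. Theorem 1 does not classify every configuration; for example, it does not settle the case of two index regions with one log-linear link. Our limits hold for fixed distributions, and the approximation may be poor when the directions are nearly parallel. The rule of Section 4.4 is a pretest, and we claim no uniformity near the log-linear model.

The problem (3.1) is nonconvex, and the permitted growth of $K$ is conservative. We have not studied finite-sample performance and do not claim semiparametric efficiency.

# Supplementary Materials

## Web Appendix A: Proof of Theorem 1

### A.1 Notations

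From now on, $C$ denotes a constant independent of $n$, and $\|\cdot\|$ is the $L^2(P)$ norm. The law of $X$ has density $e^{A(\ell^0)}$ with respect to $F^*$, bounded above and away from zero.

For $k=f(v)+c^Tb$ we have $E^*k^2\ge c^TE^*\mathrm{Var}^*(B\mid V)c$. Hence $\|k\|$ is equivalent to $\|f\|_{L^2(\Omega)}+|c|$, and the decomposition of $k$ is unique. Derivatives of $k$ act on $f$. We put
$$\|k\|_{C^j}=|c|+\max_{|\alpha|\le j}\sup_\Omega|\partial^\alpha f|,$$
taking the maximum over components for vectors.

Write $u_r=\eta_r^Tv$. Under Assumption 5(b),
$$\psi_1''(u_1)\text{ and }\psi_2''(u_2)\text{ are linearly independent on }\Omega.\tag{A.1}$$
Indeed, neither vanishes identically. If they were proportional, their gradients would be parallel to both $\eta_1$ and $\eta_2$. Both would then be constant, making $f_1$ and $f_2$ quadratic.

### A.2 Lemma 1

The exceptional role of quadratics in sums of single-index functions is classical (Diaconis and Shahshahani, 1984; Yuan, 2011). Recovering directions from the span of Hessians, as in case (b) below, is used by Fornasier, Vybíral and Daubechies (2021).

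**Lemma 1.** *Suppose Assumptions 3 to 5 hold. Let each $\ell_r$ have the form $f(v)+c^Tb$ with $f\in C^2(\Omega)$. For $r\in\mathcal I$, let $\nabla\ell_r$ be everywhere a multiple of a fixed unit vector $y_r$. If $\ell_r^0-\ell_r=k$ for all $r$ and $E^*(e^k\bar g)=\bar g^*$, then $k=0$.*

**Proof.** It suffices to show that $k$ is linear in $\bar g$. The moment equation then gives $E^*\{(e^k-1)k\}=0$, and the integrand is positive wherever $k\ne0$.

*Case (a).* Suppose $\nabla^2k\ne0$ at an interior point. At that point there are scalars $a_r,a_r'$ with
$$\nabla^2k=a_r\eta_r\eta_r^T-a_r'y_ry_r^T,\qquad r=1,2,3.$$
If this matrix had rank two, its range would contain $\eta_1,\eta_2,\eta_3$, which is impossible. So it is a nonzero multiple of $yy^T$ for a unit vector $y$.

Let $\mathcal J$ be the set of $r\le3$ for which $\eta_r$ is not parallel to $y$. It has at least two elements. For $r\in\mathcal J$ we must have $a_r=0$, since otherwise $a_r\eta_r\eta_r^T-\nabla^2k$ would have rank two. Thus $y_r$ is parallel to $y$.

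For distinct $r,s\in\mathcal J$, it follows that
$$\psi_r'(u_r)\eta_r-\psi_s'(u_s)\eta_s=\nabla(\ell_r-\ell_s)$$
is a multiple of $y$ throughout $\Omega$. It is not identically zero, so $y\in\mathrm{span}(\eta_r,\eta_s)$. If $|\mathcal J|=2$, this contradicts the fact that $y$ is parallel to the third direction. If $|\mathcal J|=3$, it places $y$ in three planes whose intersection is $\{0\}$. Hence $\nabla^2k=0$ everywhere.

*Case (b).* By (A.1), the Hessians of $\ell_1^0-\ell_2^0$ span the two-dimensional space generated by $\eta_1\eta_1^T$ and $\eta_2\eta_2^T$. Since $\ell_1^0-\ell_2^0=\ell_1-\ell_2$, this space is also generated by $y_1y_1^T$ and $y_2y_2^T$. Its only rank-one elements are multiples of $\eta_1\eta_1^T$ or of $\eta_2\eta_2^T$. So, up to signs, $(y_1,y_2)$ is $(\eta_1,\eta_2)$ or $(\eta_2,\eta_1)$.

In the first case $\nabla k$ is parallel to both directions and vanishes, as required. In the second, the function $\ell_1^0+\ell_2=\ell_2^0+\ell_1$ has zero gradient for the same reason. Then $k=f_1+f_2+c_0+c^Tb$ for some $(c_0,c)$, which gives a solution of (2.1). This is excluded. ∎

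### A.3 Proof of Theorem 1

If $F'$ is compatible, Lemma 1 applies to $k=\log(dF'/dF^*)$. This proves part 1.

Suppose all index directions are parallel to $\eta$. The equations $E^*\{\phi(\eta^TV)\bar g\}=0$ impose finitely many linear constraints, so a nonzero polynomial $\phi$ satisfies them. For small $t\ne0$, put $dF'=\{1+t\phi(\eta^TV)\}dF^*$. This distribution has the required moments. It replaces $f_r$ by $f_r-\log\{1+t\phi(\eta^Tv)\}$, which can be extended smoothly beyond $\Omega$ in the required form. Hence it is compatible.

Suppose instead that (2.1) has a solution. Put $dF'=\exp(f_1+f_2+c_0+c^TB)\,dF^*$. This replaces $(f_1,f_2)$ by $(-f_2-c_0,-f_1-c_0)$, so $F'$ is compatible. It differs from $F^*$ because $f_1+f_2$ is not constant.

In either case choose a set $\mathcal X$ with $F'(\mathcal X)\ne F^*(\mathcal X)$. Let $T(0)=t^*$, and let $T(1)$ equal $t^*$ on $\mathcal X$ and $t^*/2$ elsewhere, with no censoring. The two targets give the same data distribution and different values of $\Delta_r(t^*)$. ∎

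## Web Appendix B: Proof of Theorem 2

The likelihood bound in B.3 follows the method of Wong and Shen (1995). The use of a projected Riesz representer in B.4 follows Shen (1997). Both apply here because the linearized problem has a bounded inverse, which we prove first.

### B.1 Lemma 2

For the coordinates in (3.3), put $\|h\|_{\mathcal T}=\sum_r(\|\phi_r\|+|\theta_r|+|c_r|)$. Here $\phi_r$ is viewed as a function on $\Omega$, and $\theta_r=0$ outside $\mathcal I$. The space of coordinates is complete in this norm.

**Lemma 2.** *The quantities $\|h\|_{\mathcal T}$, $\|h\|$ and $\langle h,h\rangle^{1/2}$ are equivalent norms on $\mathcal T$.*

**Proof.** Clearly $\langle h,h\rangle^{1/2}\le C\|h\|\le C'\|h\|_{\mathcal T}$. Also
$$h^T\Pi h=\tfrac12\sum_{r,s}\omega_r\omega_s(h_r-h_s)^2,$$
so $E(h^T\Pi h)$ is equivalent to $\sum_r\|h_r-h_1\|^2$.

We use the Nečas inequality (Girault and Raviart, 1986, Chapter I, §2). On a bounded connected Lipschitz domain, such as the interior of $\Omega$, every $f\in L^2$ with Lebesgue average $\bar f$ satisfies
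$$\|f-\bar f\|_{L^2}\le C\|\nabla f\|_{H^{-1}}.$$
Choose $w$ with $\eta_1^Tw=1$ and $\eta_2^Tw=0$. In the sense of distributions,
$$\nabla\{\phi_1(u_1)\}=\eta_1\,\partial_w\{\phi_1(u_1)-\phi_2(u_2)\}.$$
Since $\partial_w$ is bounded from $L^2$ to $H^{-1}$, we obtain $\|\phi_1-\bar\phi_1\|\le C\|\phi_1-\phi_2\|$. Let $\Theta(h)$ be the finite-dimensional vector consisting of $\bar\phi_1$ and all $\theta_r,c_r$. Because $\|\phi_r-\phi_1\|\le\|h_r-h_1\|+C|\Theta(h)|$,
$$\|h\|_{\mathcal T}\le C\{\langle h,h\rangle^{1/2}+|\Theta(h)|\}.\tag{B.1}$$

Suppose the lemma fails. Then some sequence has $\|h^j\|_{\mathcal T}=1$ and $\langle h^j,h^j\rangle\to0$. Along a subsequence $\Theta(h^j)$ converges, and (B.1) shows that this subsequence is Cauchy. Its limit has $\|h\|_{\mathcal T}=1$ and $\langle h,h\rangle=0$. Thus all $h_r$ equal one function $k$, and $Dh=E^*(k\bar g)=0$. For $r\in\mathcal I$ and $w\perp\eta_r$, we have as distributions
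$$\partial_wk=\psi_r'(u_r)\,\theta_r^Tw.\tag{B.2}$$

In case (a), (B.2) gives $\partial_w\partial_{w'}k=0$ whenever $w,w'\perp\eta_r$. Extend $\eta_1,\eta_2,\eta_3$ to a basis and let $(w_j)$ be the dual basis. Any pair $w_j,w_{j'}$ is orthogonal to at least one of the three directions. So $\nabla^2k=0$.

In case (b), for $w\perp\eta_1$ and $w'\perp\eta_2$, equality of mixed derivatives gives
$$\psi_1''(u_1)(\eta_1^Tw')(\theta_1^Tw)=\psi_2''(u_2)(\eta_2^Tw)(\theta_2^Tw').$$
Both coefficients vanish by (A.1). Taking $w=\theta_1$ and $\eta_1^Tw'\ne0$ gives $\theta_1=0$, and symmetrically $\theta_2=0$. Then (B.2) gives $\nabla k=0$.

In both cases $k$ is linear in $\bar g$, so $E^*(k\bar g)=0$ implies $k=0$. Taking $w=\theta_r$ in (B.2) gives $\theta_r=0$ for every index region, because $f_r$ is not constant. Hence all $\phi_r$ and $c_r$ vanish, contradicting $\|h\|_{\mathcal T}=1$. ∎

### B.2 Polynomial and Empirical Bounds

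Put
$$\varepsilon_n=n^{-3/8},\qquad \zeta=K^{L+6}\le n^{1/16},\qquad \nu_n=\zeta\varepsilon_n.$$
Then $\zeta\nu_n^2\le n^{-9/16}=o(n^{-1/2})$.

Markov's inequality for convex bodies (Wilhelmsen, 1974) states that $\sup_\Omega|\nabla f|\le CK^2\sup_\Omega|f|$ for polynomials of degree at most $K$. So $|f|$ is at least half its maximum on the part of $\Omega$ within distance $cK^{-2}$ of a maximizer. This set has volume at least $c'K^{-2L}$. We use five facts.

**(F1)** For $k\in\mathcal P$, $\|k\|_{C^3}\le C\zeta\|k\|$. The preceding observation gives $\sup_\Omega|f|\le CK^L\|f\|$, and each derivative costs a factor $CK^2$.

**(F2)** With probability tending to one, $\frac12\|\ell\|_{C^3}\le J_n(\ell)\le\|\ell\|_{C^3}$ on $\mathcal P^M$. Indeed, a union bound shows that the $V_i$ are $cK^{-2}$-dense in $\Omega$, except with probability at most $CK^{2L}\exp(-c''nK^{-2L})$.

**(F3)** Consider a univariate polynomial of degree at most $K$ on an interval whose length is bounded below. Its supremum on the $K^{-2}$-neighborhood of the interval is at most $C$ times its supremum on the interval. This follows from Taylor expansion at the endpoints and repeated use of Markov's inequality.

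**(F4)** For large $n$ there is $\ell^K\in\mathcal L$, with the true $\eta_r$ and $\gamma_r$, such that $\|\ell^K-\ell^0\|_{C^3}\le1/n$. Its links $\psi_r^K$ are within $1/n$ of $\psi_r$ in $C^3$ on a fixed interval containing every $y^Tv$ with $|y|=1$ and $v\in\Omega$. This holds because Chebyshev expansions of smooth functions on a cube converge in $C^3$ faster than every power of $K$, and $K\ge n^a$.

**(F5)** Let $\mathcal W$ be spanned by $\mathcal P$, the $\ell_r^0$, and the functions $\psi_r'(u_r)v_j$. For any fixed bounded $\chi(O)$, uniformly over $k,k'\in\mathcal W$,
$$|(\mathbb P_n-P)(\chi kk')|\le O_p(\varepsilon_n)\|kk'\|.$$
The products span a deterministic space of dimension $O(K^L)$. Expansion in an orthonormal basis and the Cauchy–Schwarz inequality give the bound with $(K^L/n)^{1/2}\le\varepsilon_n$. Note that $k'=1$ is allowed.

### B.3 Rate of Convergence

Write $d=\hat\ell-\ell^0$ and work on the event in (F2). The set $\mathcal L$ is closed, since unit directions form a compact set. The penalized criterion is continuous and at least $\varepsilon_n^2\|\ell\|_{C^3}/2$. Hence a minimizer exists, and comparison with $\ell^K$ gives $\|\hat\ell\|_{C^3}\le Cn^{3/4}$.

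*Step 1: the criterion.* Define
$$\mathcal E_n(\ell)=\mathbb P_n\log\frac{\omega_R(\ell^0)}{\omega_R(\ell)},\qquad H^2(\ell)=1-E\sum_r\{\omega_r(\ell)\omega_r(\ell^0)\}^{1/2}.$$
For fixed $\ell$, $E\exp(-n\mathcal E_n/2)=(1-H^2)^n$. Therefore $P(\mathcal E_n\le2H^2-t)\le e^{-nt/2}$.

The ball $\{\ell\in\mathcal P^M:\|\ell\|_{C^0}\le n\}$ has a $1/n$-net of log-cardinality at most $CK^L\log n$. Both $\mathcal E_n$ and $H^2$ are Lipschitz in this norm, with a fixed constant. With probability tending to one, therefore,
$$\mathcal E_n(\ell)\ge2H^2(\ell)-CK^L(\log n)/n$$
throughout the ball. Also $\mathcal E_n(\ell^K)=O(1/n)$, $m_n(\ell^K)=O_p(n^{-1/2})$ and $J_n(\ell^K)\le C$. Comparing $\hat\ell$ with $\ell^K$ gives, with probability tending to one,
$$2H^2(\hat\ell)+\tfrac12|m_n(\hat\ell)|^2+\varepsilon_n^2J_n(\hat\ell)\le C\varepsilon_n^2.$$

In particular $\|\hat\ell\|_{C^3}\le C$. The fitted probabilities are then bounded away from zero, so $\sum_r\|d_r-d_1\|^2\le CH^2(\hat\ell)$. Let $m$ be the population version of $m_n$. Hoeffding's inequality on a net of this bounded set gives $|m_n(\hat\ell)-m(\hat\ell)|=O_p\{(K^L\log n/n)^{1/2}\}$. Thus
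$$\sum_r\|d_r-d_1\|+|m(\hat\ell)|=O_p(\varepsilon_n).\tag{B.3}$$

*Step 2: consistency.* Consider any sequence of sieve elements that is bounded in $C^3$ and along which the left side of (B.3) tends to zero. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges in $C^2$ and has convergent directions. Its limit $\ell$ satisfies $\ell_r^0-\ell_r=k$ for all $r$, and $m(\ell)=E^*(e^k\bar g)-\bar g^*=0$. Lemma 1 gives $\ell=\ell^0$.

Consequently $\|d\|_{C^2}=o_p(1)$. Since $\nabla f_r$ is not identically zero for $r\in\mathcal I$, signs can be chosen so that
$$a_n:=\max_{r\in\mathcal I}|\hat\eta_r-\eta_r|=o_p(1).$$

*Step 3: linearization.* For $r\in\mathcal I$, put $\hat\phi_r=\hat\psi_r-\psi_r^K$, and let $\hat\theta_r$ be the projection of $\hat\eta_r$ on $\eta_r^\perp$. Then $\hat\eta_r-\eta_r=\hat\theta_r+O(a_n^2)$. Uniformly in $(v,b)$,
$$d_r=\hat\phi_r(\hat\eta_r^Tv)+\psi_r'(u_r)\hat\theta_r^Tv+(\hat\gamma_r-\gamma_r)^Tb+O(a_n^2+n^{-1}).\tag{B.4}$$
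Because $\hat\psi_r'(\hat\eta_r^Tv)=\hat\eta_r^T\nabla\hat\ell_r$, on the interval $\hat\eta_r^T\Omega$ we have
$$|\hat\phi_r'|\le C(\|d\|_{C^1}+a_n+n^{-1})=o_p(1).\tag{B.5}$$

Extend $\hat\phi_r$ continuously by constants outside this interval. Evaluating the extension at $u_r$ instead of $\hat\eta_r^Tv$ changes it by $o_p(a_n)$. The components outside $\mathcal I$ already have the form (3.3). We obtain $\tau\in\mathcal T$ with
$$\|d-\tau\|=o_p(a_n)+O(n^{-1}),\qquad a_n\le C\|\tau\|_{\mathcal T}.$$

Taylor expansion gives $m(\hat\ell)=-Dd+O(\|d\|_\infty\|d\|)$. So (B.3) implies $\langle d,d\rangle^{1/2}=O_p(\varepsilon_n)+o_p(\|d\|)$. Applying Lemma 2 to $\tau$ yields
$$\|d\|+a_n\le O_p(\varepsilon_n)+o_p(\|d\|+a_n).$$
Together with (F1) and (F4), this proves
$$\|d\|+a_n=O_p(\varepsilon_n),\qquad \|d\|_{C^3}=O_p(\nu_n).\tag{B.6}$$

Let $\mathcal T^K\subset\mathcal T$ be the subspace in which every $\phi_r$ is a polynomial of degree at most $K$. We now know that $a_n=o_p(K^{-2})$. By (F3), (B.5) and (B.6), we can replace $\hat\eta_r^Tv$ by $u_r$ in the polynomial $\hat\phi_r$ itself, with error $O_p(\nu_n\varepsilon_n)$. Using (B.4), and (F4) for the other regions, we obtain $\tau^K\in\mathcal T^K$ with
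$$\|d-\tau^K\|=O_p(\nu_n\varepsilon_n)=o_p(n^{-1/2}).\tag{B.7}$$

### B.4 Linear Expansion

For $k\in\mathcal T^K$, let $\Gamma k$ have the same coordinates $(\phi_r,\theta_r,c_r)$, with $\hat\psi_r,\hat\eta_r$ replacing $\psi_r,\eta_r$ in the formula for $k_r$. Then $\Gamma k\in\mathcal P^M$. Lemma 2, (F1), (F3) and (B.6) give, uniformly over $\mathcal T^K$,
$$\|k\|_\infty\le C\zeta\|k\|,\qquad \|\Gamma k-k\|_\infty\le O_p(\nu_n)\|k\|,\qquad J_n(\Gamma k)\le O_p(\zeta)\|k\|.\tag{B.8}$$

Consider the path whose index components are
$$(\hat\psi_r+t\phi_r)\{(\hat\eta_r+t\theta_r)^Tv\}+(\hat\gamma_r+tc_r)^Tb$$
and whose other components are $\hat\ell_r+tk_r$. After rescaling the directions, it lies in $\mathcal L$. Its derivative at $t=0$ is $\Gamma k$. Since $J_n$ is a seminorm, minimality of $\hat\ell$ implies
$$|\dot Q_n(\hat\ell)[\Gamma k]|\le\varepsilon_n^2J_n(\Gamma k),\tag{B.9}$$
where $\dot Q_n(\hat\ell)[\cdot]$ denotes the directional derivative.

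Write $\hat\omega=\omega(\hat\ell)$, and let $\hat D$ be the sample version of $D$. For $k\in\mathcal W^M$,
$$\dot Q_n(\hat\ell)[k]=\mathbb P_n(\hat\omega^Tk-k_R)-m_n(\hat\ell)^T\hat Dk.$$
Taylor expansion, (F5) and (B.6) give, uniformly,
$$\hat\omega=\omega+\Pi d+O_p(\nu_n^2),\qquad \hat Dk=Dk+O_p(\nu_n)\|k\|_\infty,$$
$$m_n(\hat\ell)=m_n(\ell^0)-Dd+O_p(\nu_n^2)=O_p(\nu_n).$$
Applying (F5) also to $k^T\Pi d$, we obtain
$$\dot Q_n(\hat\ell)[k]=\langle d,k\rangle-\mathbb P_ns_k+O_p(\nu_n^2)\|k\|_\infty.\tag{B.10}$$
Each of the first two terms is $O_p(\varepsilon_n)\|k\|$, uniformly in $k$.

Let $h$ solve (3.4), and let $h^K$ be its $\langle\cdot,\cdot\rangle$-projection on $\mathcal T^K$. It is deterministic. Polynomials are dense in $L^2$ of a compactly supported measure, so $\|h^K-h\|\to0$. Taking $k=\Gamma h^K$ in (B.10), and using (B.8) and (B.9), gives
$$\langle d,h^K\rangle=\mathbb P_ns_{h^K}+O_p(\zeta\nu_n^2)=\mathbb P_ns_h+o_p(n^{-1/2}).$$
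The last equality holds because $s_{h^K}-s_h$ is centered and has variance tending to zero.

Finally, $E(W_r\xi^\perp\tau_r^K)=\langle h,\tau^K\rangle=\langle h^K,\tau^K\rangle$, where expectations hold fitted functions fixed. Using (B.7) on both sides yields
$$E(W_r\xi^\perp d_r)=\mathbb P_ns_h+o_p(n^{-1/2}).\tag{B.11}$$

### B.5 The Calibration Step

The calibration equation is the first-order condition for the convex function
$$\lambda\mapsto\mathbb P_n\{W_r\exp(-d_r+\lambda^T\bar g)\}-\lambda^T\bar g^*.$$
Its gradient at zero is $O_p(\nu_n)$. With probability tending to one, its Hessian is uniformly positive definite on the unit ball, because $E^*\bar g\bar g^T$ is nonsingular. Hence $\hat\lambda_r$ exists with probability tending to one and is $O_p(\nu_n)$. Uniformly in $i$,
$$n\hat p_{ri}=W_{ri}\{1-d_r(X_i)+\hat\lambda_r^T\bar g(X_i)+O_p(\nu_n^2)\}=W_{ri}\{1+O_p(\nu_n)\}.\tag{B.12}$$

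We have $E(W_r\xi^\perp\bar g)=0$, and in particular $\beta^T\bar g^*=E(W_r\xi)$. Exact balance, (B.12) and (F5) therefore give
$$\sum_i\hat p_{ri}\xi(O_i)-E(W_r\xi)=\sum_i\hat p_{ri}\xi^\perp(O_i)=\mathbb P_n(W_r\xi^\perp)-E(W_r\xi^\perp d_r)+O_p(\nu_n^2).$$
Now (B.11) proves the expansion in Theorem 2.

### B.6 Estimation of the Influence Function

When $\hat\eta_r^T\eta_r\ne0$ for all $r\in\mathcal I$, we have $\Gamma\mathcal T^K=\hat{\mathcal T}$. Indeed, any multiple of $\hat\eta_r$ in $\theta_r$ can be absorbed into $\phi_r$, since $u\hat\psi_r'(u)$ has degree at most $K$.

By (F5) and (B.8), uniformly over $k\in\mathcal T^K$,
$$\mathbb P_n|k|^2=\{1+o_p(1)\}\|k\|^2,\qquad \mathbb P_n|\Gamma k-k|^2=o_p(1)\|k\|^2.$$
Also $\hat\beta\to_p\beta$, by (B.12) and the assumption on $\hat\xi_i$. Let $\langle\cdot,\cdot\rangle_n$ be the sample form. The Cauchy–Schwarz inequality and (F5) give, uniformly over $k,k'\in\mathcal T^K$,
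$$\langle\Gamma k,\Gamma k'\rangle_n=\langle k,k'\rangle+o_p(1)\|k\|\|k'\|,$$
$$\sum_i\hat p_{ri}\hat\xi_i^\perp(\Gamma k)_r(X_i)=\langle h^K,k\rangle+o_p(1)\|k\|.$$

By Lemma 2, with probability tending to one the sample version of (3.4) has a unique solution $\hat h=\Gamma h'$, and $\|h'-h^K\|=o_p(1)$. Moreover, $\mathbb P_n|h^K-h|^2=o_p(1)$ because its expectation tends to zero. Thus $\mathbb P_n|\hat h-h|^2=o_p(1)$ and $\hat D\hat h\to_pDh$. Substitution in the formula for $\hat\varphi_r$ completes the proof. ∎

## Web Appendix C: Proof of Theorem 3

Fix $r,z$ and drop these subscripts. All functions of time are restricted to $[0,t^*)$, where $S$ and $G$ are bounded away from zero. Assumptions 1 and 2 give
$$E\{WqY(u)\}=S(u-)G(u),\qquad E\{Wq\,dN(u)\}=-G(u)\,dS(u).$$
Hence $\Psi_c=q\int c\,(dN-Y\,d\Lambda)$ satisfies $E(W\Psi_c)=0$ and $|\Psi_c|\le C\|c\|_\infty$ for every bounded function $c$.

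Let $\mathcal C$ be the class of functions whose supremum norm and total variation are at most a large fixed constant. Each $W\Psi_c$, $c\in\mathcal C$, is a sum of two terms, each a fixed bounded variable times a uniformly bounded function of $U$ of uniformly bounded variation. These functions form a Donsker class (van der Vaart, 1998, Chapter 19). By (B.12), uniformly over $\mathcal C$,
$$\sum_i\hat p_i\Psi_c(O_i)=\mathbb P_n(W\Psi_c)+O_p(\nu_n)\|c\|_\infty=O_p(\nu_n).\tag{C.1}$$
Similarly, $\sup_u|\hat Y(u)-S(u-)G(u)|=O_p(\nu_n)$.

The Duhamel identity (Gill and Johansen, 1990) reads
$$\hat S(t)-S(t)=-S(t)\int_{[0,t]}\frac{\hat S(u-)}{S(u)\hat Y(u)}\{d\hat N(u)-\hat Y(u)\,d\Lambda(u)\}.\tag{C.2}$$
With probability tending to one, the integrand multiplied by $I(u\le t)$ belongs to $\mathcal C$ for all $t$, since it is a product of bounded monotone functions. So (C.1) gives $\|\hat S-S\|_\infty=O_p(\nu_n)$.

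Integrating (C.2) gives $\hat\mu-\mu=-\sum_i\hat p_i\Psi_{\tilde c}(O_i)$, where $\hat\mu=\int_0^{t^*}\hat S$ and
$$\tilde c(u)=\frac{\hat S(u-)\int_u^{t^*}S}{S(u)\hat Y(u)}.$$
Let $c_0(u)=\int_u^{t^*}S\big/\{S(u)G(u)\}$. Then $\|\tilde c-c_0\|_\infty=O_p(\nu_n)$. Apply the first equality in (C.1) to $\tilde c-c_0$. Its first term is $o_p(n^{-1/2})$ by asymptotic equicontinuity, and its second is $O_p(\nu_n^2)$. Since $\xi_{rz}=-\Psi_{c_0}$,
$$\hat\mu_{rz}-\mu_{rz}=\sum_i\hat p_{ri}\xi_{rz}(O_i)+o_p(n^{-1/2}).$$
Theorem 2 and the multivariate central limit theorem give the stated expansion and limit.

The plug-in version $\hat c_0$ converges uniformly to $c_0$. Applying (C.1) to $I(u\le t)\hat c_0(u)/\hat Y(u)$ gives
$$\sup_t\Big|\int_{[0,t]}\hat c_0\,d(\hat\Lambda-\Lambda)\Big|=O_p(\nu_n).$$
Hence $\max_i|\hat\xi_{rzi}-\xi_{rz}(O_i)|=o_p(1)$. The second part of Theorem 2 and the law of large numbers give $\hat\Sigma\to_p\Sigma$. ∎

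## Web Appendix D: Proofs of Theorems 4 and 5

### D.1 Theorem 4

Consider the contribution of one half of the sample to $\sum_i\hat p_{ri}\{\hat\xi_{ri}-\xi_r(O_i)\}$. Condition on the other half and on all $(X_i,R_i)$. The weights and the fitted function are then fixed, and the summands are independent. By (B.12), $\max_in\hat p_{ri}=O_p(1)$.

With sums over the Region $r$ patients in this half, the absolute conditional mean is at most
$$O_p(n^{-1})\sum_i|E(\hat\xi_r-\xi_r\mid X_i,R=r)|=o_p(n^{-1/2}).$$
The conditional variance is at most
$$O_p(n^{-2})\sum_iE\{(\hat\xi_r-\xi_r)^2\mid X_i,R=r\}=o_p(n^{-1}).$$
Both orders follow from the hypotheses by taking expectations of the sums given the training half. Therefore
$$\hat\Delta_r^{AG}(t^*)=\sum_i\hat p_{ri}\xi_r(O_i)+o_p(n^{-1/2}).$$
The first hypothesis also gives the mean-square condition of Theorem 2. Since $E(W_r\xi_r)=\Delta_r(t^*)$, that theorem proves both conclusions. ∎

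### D.2 Theorem 5

In part 1, the CW weights have the form $n^{-1}W_{ri}\exp\{\hat\lambda_r^T\bar g(X_i)\}$. Use the convexity argument of B.5 with $d=0$. The gradient at zero is $O_p(n^{-1/2})$. On the unit ball the Hessian is at least $\mathbb P_n(W_re^{-|\bar g|}\bar g\bar g^T)$, which has a positive definite limit. Thus $\hat\lambda_r=O_p(n^{-1/2})$.

By the exponential moment condition, the absolute differences between these weights and $W_{ri}/n$ sum to $O_p(n^{-1/2})$. The class $\{W_rI(g\le x)\}$ is Donsker, since lower orthants form a VC class and $EW_r^2<\infty$. Each weighted distribution function is therefore within $O_p(n^{-1/2})$ of the target distribution function of $g$. Hence $d_n=O_p(n^{-1/2})$.

In part 2, $g$ is bounded, its covariance is nonsingular, and $F_r$ is equivalent to $F^*$. The target mean is therefore interior to the convex hull of the support of $g$ under $F_r$. So the population calibration problem has a unique solution $dF_r^\dagger=\exp(\lambda_r^T\bar g)\,dF_r$. By convexity the sample coefficients converge to $\lambda_r$. The weighted distribution functions then converge uniformly to those of $g$ under $F_r^\dagger$.

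Suppose these limits were all equal. The densities $dF_r^\dagger/dF^*$ are functions of $g$, so they would equal one function $e^k$. Lemma 1, with $\ell_r=\log\kappa_r-\lambda_r^T\bar g$, would give $k=0$. Every $f_r$ would then be affine, contrary to assumption. Hence $d_n$ converges in probability to a positive constant. ∎
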